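# Selecting causal features under hidden confounding with a single generic gain per feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the selection of causes of a target $R$ among features $M$ whose previous states $P$ are observed. Mastakouri, Schölkopf and Janzing showed that, under faithfulness, $M\not\perp R$ and $P\perp R\mid M$ imply that $M$ causes $R$. This misses every confounded cause.

We write $M=aP+N$, where $N$ may depend on $P$ and on hidden variables, and assume that $(P,N)$ has a positive density. Without faithfulness, we show that their conclusion can fail for at most one value of the gain $a$. We then give a weaker condition on the same three variables that still implies causation for almost every $a$. It also holds for confounded causes. For almost every choice of gains, it selects exactly the direct and indirect causes in a class of excitatory saturating networks with logistic noise and arbitrary bounded confounding.

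The condition uses the tails of $P$, and this cannot be avoided: for smooth localised effects we determine exactly how fast the effect may fade with $|P|$ before no rule can detect it under all bounded confounding. Finally, for a random gain with a bounded density on a bounded interval, we construct a test that is valid at every sample size and consistent for i.i.d. data.

## 1 Introduction

Causal feature selection asks which of many candidates influence a target. In brain recordings, hidden common causes are to be expected. Mastakouri, Schölkopf and Janzing [1] use the fact that a feature $M$ is driven by its own earlier state $P$. Assuming faithfulness, they prove that

$$M\not\perp R\quad(1)\qquad\text{and}\qquad P\perp R\mid M\quad(2)$$

imply a directed path from $M$ to $R$. Their rule is a relative of Cooper's LCD rule [2].

Later work enlarges the conditioning set. SyPI [3] has conditions that are also necessary for direct, unconfounded causes in single-lag time series. Related tools are the rules of Entner et al. [4], and FCI [5] with temporal knowledge [6]. All of these methods read causes from d-separations. If one hidden variable affects every observed variable, no d-separation holds, and none of them can certify a cause.

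Faithfulness is a second difficulty. It is typical in a measure-theoretic or topological sense [7, 8], but near-violations are common [9] and can mislead LCD badly [10]. Existing remedies include a prior on a linear model [11] and weaker forms of faithfulness for linear Gaussian models without hidden variables [12].

Here we address both difficulties by letting one number be generic, namely the coefficient with which $P$ enters $M$. Everything else in the model is fixed and nonparametric. If $M$ does not cause $R$, changing this coefficient merely shears the joint law of $(P,M,R)$. We show that the shear averages confounding out of the regression of $R$ on $(P,M)$, while a causal effect stays in place.

For continuous features with positive densities, this yields a condition that includes (1)–(2), is sound for almost every gain, and is necessary and sufficient in broad classes of confounded models (Theorem 1, Corollaries 1 and 2). Theorem 2 gives a finite-sample test, and Theorem 3 gives an exact limit on what any rule can detect.

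## 2 Methods

### 2.1 Definitions and notations

We work in an acyclic structural causal model with standard Borel noise, observed real variables $P^i,M^i$ ($i=1,\dots,n$) and $R$, and arbitrary hidden variables. We treat one feature at a time and drop its index.

Let $R(x)$ be the response under $do(M=x)$. We say that $M$ *does not cause* $R$ if, almost surely, $R(x)$ is constant in $x$. In particular, causation implies a directed path from $M$ to $R$.

We write $\Delta_h f(x)=f(x+h)-2f(x)+f(x-h)$, and $[t]_K$ for $t$ clipped to $[-K,K]$. Let $q_0(y)=(1-|y|)_+$. A *hat* is a density $c^{-1}q_0((x-x_0)/c)$ with rational $x_0$ and rational $c>0$.

Let $B_j=\{p:2^j\le|p|<2^{j+1}\}$ for $j\ge0$. A *design* is a measurable function $\nu$ whose block masses $\lambda_j=\int_{B_j}|\nu|$ satisfy $\lambda_j\le1$ and $\sum_j\lambda_j^2=\infty$. For $k\ge1$, let $V_k$ be the first partial sum of $\sum_j\lambda_j^2$ that reaches $2^k$, and let $S_k$ be the union of the blocks in that partial sum. The *standard design* equals $2^{-j}$ on $[2^j,2^{j+1})$ and zero elsewhere. For it, $\nu/V_k$ is a probability density on $S_k$.

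A *probe* consists of a measurable function $\varphi$, an integer $K\ge1$, a rational $h>0$, a hat $q$ and a design $\nu$. If $\varphi(R)$ is integrable, put $F(p,x)=E[\varphi(R)\mid P=p,M=x]$ and

$$A_k=\frac1{V_k}\int_{S_k}\!\int\Big([F(p,x+h)-F(p,x)]_K-[F(p,x)-F(p,x-h)]_K\Big)q(x)\,\nu(p)\,dx\,dp .$$

Otherwise put $A_k=0$. Thus $A_k$ is the curvature of the regression in $M$, averaged over many scales of $P$.

A probe is *standard* if it has the standard design and $\varphi$ is the identity, $\tanh$, or the indicator of a half-line $(-\infty,r]$ with rational $r$. We fix any countable family of probes that contains the standard ones. Our condition is

$$\limsup_{k\to\infty}|A_k|>0\quad\text{for some probe in the family.}\qquad(3)$$

### 2.2 Formal problem description

**Assumption (1).** *$P$ is not a descendant of $M$.*

**Assumption (2).** *The equation of $M$ is $M:=aP+N$. Here $N$ is any measurable function of the noise and the parents of $M$, including $P$. The gain $a\in\mathbb R$ occurs nowhere else in the model.*

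**Assumption (3).** *$P$ has a density, and the conditional density of $N$ given $P$ is strictly positive.*

**Assumption (4).** *The density of $P$ is strictly positive.*

Any real-valued mechanism can be written as in Assumption 2. The assumption only specifies the line of models along which "almost every $a$" is meant. We denote the law of $(P,M,R)$ by $Q_a$.

To describe what $A_k$ measures, fix a regular conditional distribution of the noise given $(P,N)$, and define the baseline and the conditional causal effect by

$$w(p,z)=E[\varphi(R(0))\mid P=p,N=z],$$
$$\tau(x,p,z)=E[\varphi(R(x))-\varphi(R(0))\mid P=p,N=z].$$

Neither depends on $a$. The model is *regular for $\varphi$* if these integrals exist, $\varphi(R)$ is integrable for every $a$, and for some constant $\Gamma$

$$|w(p,z)-w(p,z')|\le\Gamma(1+|z-z'|),\qquad|\tau(x,p,z)-\tau(x',p,z)|\le\Gamma|x-x'|.$$

So $w$ may be any bounded measurable function, plus any function that is Lipschitz in $z$ uniformly in $p$. Finally, put

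$$\bar\tau_k(x)=\frac1{V_k}\int_{S_k}\!\int\tau(x,p,y-ap)\,q_0(y)\,\nu(p)\,dy\,dp,\qquad C_k=\int q\,\Delta_h\bar\tau_k .$$

For the standard design, $\bar\tau_k(x)$ is the average effect of $do(M=x)$ against $do(M=0)$ in a population that is the same for all $x$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $M$ does not cause $R$, then (1) and (2) hold together for at most one value of $a$.*

*Suppose that Assumption 4 holds as well.*

*(b) Conditions (1) and (2) imply (3).*

*(c) If $M$ does not cause $R$, then (3) fails for almost every $a$.*

*(d) Let the model be regular for $\varphi$, and take a probe with this $\varphi$ and with $K$ sufficiently large in terms of $\Gamma,q,h$. For every bounded interval $I$ there is a constant $c$ such that*
$$\int_I(A_k-C_k)^2\,da\le c\,2^{-k}\quad\text{for all }k.$$
*In particular, $A_k-C_k\to0$ for almost every $a$.*

*Proof.* We use Lemmas 1–3 of Appendix A.1.

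(a) The law of $(P,N,R)$ does not depend on $a$. If (2) holds for two gains, Lemma 1 gives $R\perp(P,N)$. Then (1) fails for every gain.

(b) By (2), each indicator $\varphi$ has $F(p,x)=g(x)$ almost everywhere, for some $g$ with values in $[0,1]$. By (1), $g$ is not almost everywhere constant for some rational half-line. Being bounded, this $g$ is not affine. Clipping is inactive, so the standard design gives $A_k=\int q\,\Delta_hg$ for all $k$. By Lemma 2, this is nonzero for some $q$ and $h$.

(c) Fix a probe with $\varphi(R)$ integrable. Since $M$ does not cause $R$, we have $F(p,x)=w(p,x-ap)$ almost everywhere. Put

$$v(p,z)=[w(p,z+h)-w(p,z)]_K,\qquad\eta(x)=q(x)-q(x+h).$$

The inner integral in $A_k$ equals

$$\int v(p,x-ap)\,\eta(x)\,dx.\qquad(4)$$

Apply Lemma 3 with $\zeta=\eta$ and $H(x,p,z)=v(p,z)$. The subtracted term in that lemma vanishes because $\int\eta=0$. We obtain

$$\int_IA_k^2\,da\le c\,2^{-k}.\qquad(5)$$

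Summing over $k$ shows that $A_k\to0$ for almost every $a\in I$. Countably many intervals cover $\mathbb R$, and the family of probes is countable.

(d) Given $P=p$ and $M=x$, we have $N=x-ap$ and $R=R(x)$. Hence, almost everywhere,

$$F(p,x)=w(p,x-ap)+\tau(x,p,x-ap).$$

Choose $r\ge1$ such that $[-r,r]$ contains $\operatorname{supp}q+[-h,h]$. On this interval $|\tau|\le\Gamma r$. Therefore clipping is inactive once $K\ge\Gamma(1+h+2r)$. The inner integral in $A_k$ is then $\int\psi(x)F(p,x)\,dx$ with $\psi=\Delta_hq$. Likewise $C_k=\int\psi\bar\tau_k$.

The contribution of $w$ has the form (4), with $v(p,z)=w(p,z+h)-w(p,z)$ bounded by $\Gamma(1+h)$. So it satisfies the bound (5). The contribution of $\tau$, minus $C_k$, is exactly the quantity bounded in Lemma 3 for $\zeta=\psi$ and $H=\tau$. Adding the two bounds proves the inequality. Summing over $k$ gives the limit. $\square$

The exception in (a) does occur. If $P$ is independent of $(N,R)$ and a hidden variable makes $N$ and $R$ dependent, then (1) and (2) hold at $a=0$. Parts (a) and (c) require no regularity of the mechanisms.

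### 2.3 Finite-sample part

Let $D=(P_s,M_s,R_s)_{s\le m}$ be $m$ trials, with $M_s=aP_s+N_s$.

**Assumption (5).** *The gain $a$ is drawn independently of the rest of the model. Its density is at most $\kappa$ and is supported in an interval of length $\ell$. The constants $\kappa,\ell<\infty$ are known.*

Let $D^t$ be the data with each $M_s$ replaced by $M_s+tP_s$. For a measurable statistic $T$, define

$$\mathsf p_T=\kappa\cdot\operatorname{Leb}\{t\in[-\ell,\ell]:T(D^t)\le T(D)\}.$$

We estimate regressions by nearest neighbours, using $\lceil\sqrt{m'}\rceil$ neighbours on a sample of size $m'$. Let $T_{\pi,k}=-|\hat A_k|$, where $\hat A_k$ is the plug-in estimate for the $\pi$-th probe. Let $T_0$ estimate

$$d=\sum_{l\ge1}2^{-l}\,E\big|E[\varphi_l(R)\mid P,M]-E[\varphi_l(R)\mid M]\big|,$$

where $\varphi_l$ enumerates the indicators of rational half-lines. For $T_0$ we keep the first $m$ terms, fit on one half of the data and average over the other half. Note that $d=0$ if and only if (2) holds.

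**Algorithm 1: Select causes of $R$ at level $\alpha$.** For each feature $i=1,\dots,n$:

1. From its three variables $(P^i,M^i,R)$, compute
$$\mathsf p^i=\min\Big\{2\mathsf p_{T_0},\ \min_{\pi,k\le m}2^{\pi+1}k(k+1)\,\mathsf p_{T_{\pi,k}}\Big\}.$$
2. Select $M^i$ if $\mathsf p^i\le\alpha/n$.

**Theorem 2.** *(a) Suppose that Assumption 5 holds and that no $M_s$ influences any of the variables $(P_{s'},N_{s'},R_{s'})_{s'\le m}$. The trials may otherwise be arbitrarily dependent and differently distributed. Then, for every $m$ and $\alpha\in(0,1)$,*
$$\Pr(\mathsf p^i\le\alpha)\le\alpha,$$
*where the probability includes the draw of $a$.*

*(b) Let the trials be i.i.d. with a fixed law. Suppose that it satisfies Assumption 3 with (1)–(2), or Assumptions 3–4 with (3). Then $\mathsf p^i\to0$ in probability as $m\to\infty$.*

The proof is in Appendix A.2. By a union bound, Algorithm 1 selects one of the features covered by (a) with probability at most $\alpha$. Its cost is linear in $n$.

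## 3 Results

### 3.1 Models in which the condition is necessary and sufficient

**Corollary 1.** *Suppose that Assumptions 1–4 hold and that the model is regular for $\varphi$, where $\varphi$ is the identity or $\tanh$. Then (3) holds for almost every $a$ in each of the following cases.*

*(i) $\tau(x,p,z)=g(x)-g(0)$, and $g$ is not affine. In this case, for almost every $a$, the law $Q_a$ also determines $g$ up to an affine function.*

*(ii) $\tau$ is bounded, and for some $x_1$ and $c>0$ either $\tau(x_1,\cdot,\cdot)\ge c$ everywhere or $\tau(x_1,\cdot,\cdot)\le-c$ everywhere.*

*Proof.* Take $a$ outside the null sets of Theorem 1(d) for all standard probes. The functions $\bar\tau_k$ are $\Gamma$-Lipschitz and vanish at $0$. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $\bar\tau$. In case (i), $\bar\tau=g-g(0)$. In case (ii), $\bar\tau$ is bounded and nonconstant. In both cases it is not affine.

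Lemma 2 gives $q$ and $h$ with $\int q\,\Delta_h\bar\tau\ne0$. For large $K$, Theorem 1(d) shows that $A_k$ tends to this number along the subsequence.

In case (i), $A_k\to\int q\,\Delta_hg$ for all $q$ and $h$ and all large $K$. By Lemma 2, these limits determine $g$ up to an affine function. $\square$

Together with Theorem 1(c), this makes (3) equivalent to causation, for almost every $a$, on the class formed by these models and all non-causes.

Case (i) includes $R=\tanh M+\beta P+\gamma N+\text{noise}$ with Gaussian $(P,N)$ and independent Gaussian noise. Case (ii), with $\varphi=\tanh$, includes $R=\beta M+W$ with $\beta\ne0$ and any bounded $W$ that is not affected by $M$.

We next consider a whole network, with instantaneous effects and a hidden variable $U$ of any dimension:

$$\begin{aligned}
P^i&=b_i(P^1,\dots,P^{i-1},U)+Z^i,\\
M^i&=a^iP^i+\textstyle\sum_{j<i}f_{ij}(M^j)+c_i(P^1,\dots,P^n,U)+E^i,\\
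R&=\textstyle\sum_ig_i(M^i)+c_0(P^1,\dots,P^n,U)+E^0 .
\end{aligned}$$

The functions $b_i$ and $c_i$ are arbitrary bounded measurable functions. Each link $f_{ij}$ or $g_i$ is bounded and Lipschitz, and is either zero or strictly increasing. The noises $Z^i,E^i$ are standard logistic, and independent of each other and of $U$.

**Corollary 2.** *In this network, for almost every $(a^1,\dots,a^n)$, feature $i$ satisfies (3) if and only if a directed path of nonzero links leads from $M^i$ to $R$.*

*Proof.* Fix $i$ and the other gains. Let $\omega$ consist of $U$ and of all $Z^j,E^j$ with $j\ge1$, $j\ne i$. Then $P^i=Z^i+s(\omega)$ and $N^i=E^i+t(\omega,P^i)$, with $s$ and $t$ bounded. So Assumptions 1–4 hold. If there is no path, Theorem 1(c) applies.

Suppose that there is a path, and let $\varphi$ be the identity. Then $w$ and $\tau$ are bounded, and $\tau$ is uniformly Lipschitz in $x$.

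Let $f$ be the logistic density. Given $(P^i,N^i)=(p,z)$, the law of $\omega$ has density proportional to $f(p-s)f(z-t)$ with respect to its marginal law. Since $\log f$ is Lipschitz, this density is bounded below by a positive constant that does not depend on $(p,z)$. Hence the event $\Omega=\{|Z^j|,|E^j|\le1\text{ for all }j\ge1,\ j\ne i\}$ has conditional probability bounded below, uniformly in $(p,z)$.

Raising $M^i$ from $0$ to $1$ lowers no variable. On $\Omega$, all other $M^j$ stay in a fixed compact interval under both interventions. On such an interval, a continuous strictly increasing function turns a gap of at least $\delta>0$ into a gap of at least some $\delta'>0$. Following the path, we find that $R(1)-R(0)$ is at least a positive constant on $\Omega$. So Corollary 1(ii) applies.

Condition (3) is a Borel property of the law (Appendix A.2). Fubini's theorem therefore gives a null exceptional set in $\mathbb R^n$. $\square$

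If $U$ enters every equation, no d-separation holds among the observed variables. The same is true after deleting all arrows from the $M^i$ into $R$. Thus no sound method based on d-separations selects any feature here, whatever conditioning sets it uses.

### 3.2 The exact limit of detection

Could some other rule avoid the tails of $P$, or detect much weaker effects? A *rule* is a Borel map $\chi$ from laws of $(P,M,R)$ to $\{0,1\}$. It is *sound* if $\chi(Q_a)=0$ for almost every $a$, in every model that satisfies Assumptions 1–4 and in which $M$ does not cause $R$. Condition (3) is a sound rule.

Fix a law of $(P,N)$ satisfying Assumptions 3–4. Let $g\ne0$ be a $C^2$ function with compact support, and let $e$ be bounded and measurable. Consider the models

$$R=e(P)\,g(M)+W,\qquad(6)$$

where $W$ is integrable, is not affected by $M$, and has bounded $E[W\mid P,N]$. Put $\varepsilon_j=\operatorname{ess\,sup}_{B_j}|e|$.

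**Theorem 3.** *(a) If $\sum_j\varepsilon_j^2=\infty$, there is a countable family of probes, depending only on $e$ and $g$, such that in every model (6) condition (3) holds for almost every $a$.*

*(b) If $\sum_j\varepsilon_j^2<\infty$, then for every sound rule $\chi$ and every $\delta>0$ there is a model (6) with*
$$\operatorname{Leb}\{a\in[0,1]:\chi(Q_a)=1\}\le\delta.$$

*(c) Let $R=\beta M+\gamma_1P+\gamma_2N+E^0$, with independent standard Gaussian $E^0$. For every $\beta$, every sound rule has $\chi(Q_a)=0$ for almost every $(a,\gamma_1,\gamma_2)$.*

The proof is in Appendix A.3. For example, an effect with $e(p)=(\log(2+|p|))^{-\theta}$, $\theta\ge0$, is detectable under all bounded confounding exactly when $\theta\le1/2$. Whenever some sound rule can detect an effect of the form (6) in this sense, a condition of the form (3) can. Part (c) shows that affine effects must be excluded in Corollary 1(i).

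## 4 Discussion

**Gains over earlier methods.** We use the same three variables per feature as [1]. Under Assumptions 1–4, condition (3) holds for every feature that satisfies their conditions. It also holds for causes that are confounded with $R$, that act indirectly, or whose previous state affects $R$. Faithfulness is replaced by the exclusion of a null set in one coefficient. Robustness to a hidden time variable is argued heuristically in [1]. Under Assumption 5 it follows from Theorem 2(a).

**Relation to instrumental variables.** We assume neither exogeneity nor exclusion for $P$. Other routes to identification without exclusion use a nonlinear first stage with an exogenous regressor [13], or distributional shifts in the first-stage disturbance [14]. Using extreme values of a covariate is known as identification at infinity [15]. In our argument the confounding need not vanish or converge at infinity. It cancels across scales for almost every gain.

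**Origin of the ideas.** Comparing data with generic transformations of a mechanism is the principle of Besserve et al. [16]. Random coefficients have been used to separate causation from confounding in linear models [17, 18]. Lemma 1 is a form of the intersection property of conditional independence [19]. Lemma 3 adapts the classical almost-orthogonality of lacunary series [20]. Theorem 3(b) combines a Faber–Schauder expansion with Kakutani's argument for product measures [21].

**Limitations.** Unlike the theorem of [1], ours does not cover discrete features. For the standard design, the root-mean-square bound in Theorem 1(d) decreases only like $(\log L)^{-1/2}$ in the range $L$ of $P$. Detecting confounded causes may therefore need extremely large samples. We prove no rate for the test and report no experiments. Theorem 2(a) averages over the gain, so it does not contradict the impossibility of uniformly consistent causal inference [22]. It does not cover an influence of $M$ on later trials.

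**Contribution.** For continuous features with positive densities and a generic gain, the sufficient condition of [1] extends to a faithfulness-free condition. This condition is necessary and sufficient in the confounded models of Section 3.1. With a suitable design, it reaches the exact limit of detection for the effects of Section 3.2.

## References

[1] A. Mastakouri, B. Schölkopf, D. Janzing. Selecting causal brain features with a single conditional independence test per feature. NeurIPS, 2019.

[2] G. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Min. Knowl. Discov.*, 1997.

[3] A. Mastakouri, B. Schölkopf, D. Janzing. Necessary and sufficient conditions for causal feature selection in time series with latent common causes. arXiv:2005.08543.

[4] D. Entner, P. Hoyer, P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. AISTATS, 2013.

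[5] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.*, 2008.

[6] C. Bang, V. Didelez. Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. arXiv:2503.21526.

[7] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI, 1995.

[8] P. Boeken, P. Forré, J. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.

[9] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.

[10] N. Cornia, J. Mooij. Type-II errors of independence tests can lead to arbitrarily large errors in estimated causal effects. UAI workshop, 2014.

[11] I. Bucur, T. Claassen, T. Heskes. Robust causal estimation in the large-sample limit without strict faithfulness. arXiv:1704.01864.

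[12] E. Jahn, V. Chandrasekaran, F. Eberhardt, L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376.

[13] W. Gao, R. Wang. IV regressions without exclusion restrictions. arXiv:2304.00626.

[14] X. Tian, N. Zhi. Identification via distributional shifts without exclusion restrictions. arXiv:2609.13026.

[15] G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*, 1986.

[16] M. Besserve, N. Shajarisales, B. Schölkopf, D. Janzing. Group invariance principles for causal generative models. arXiv:1705.02212.

[17] D. Janzing, B. Schölkopf. Detecting non-causal artifacts in multivariate linear regression models. ICML, 2018.

[18] Y.-L. Chen, L. Minorics, D. Janzing. Correcting confounding via random selection of background variables. arXiv:2202.02150.

[19] A. P. Dawid. Conditional independence for statistical operations. *Ann. Statist.*, 1980.

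[20] A. Zygmund. *Trigonometric Series*. Cambridge, 1959.

[21] S. Kakutani. On equivalence of infinite product measures. *Ann. Math.*, 1948.

[22] J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.

[23] C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

## A Supplementary material

### A.1 Three lemmas

**Lemma 1.** *Let $(P,N,R)$ have a fixed law satisfying Assumption 3. If $P\perp R\mid N+aP$ and $P\perp R\mid N+bP$ with $a\ne b$, then $R\perp(P,N)$.*

*Proof.* Let $\varphi$ be bounded, and let $S$ be the set on which the density of $P$ is positive. The two independences give bounded functions $g_a,g_b$ with

$$E[\varphi(R)\mid P=p,N=z]=g_a(z+ap)=g_b(z+bp)$$

for Lebesgue-almost every $(p,z)\in S\times\mathbb R$. So for almost every $p\in S$, we have $g_a=g_b(\cdot+(b-a)p)$ almost everywhere. Comparing two such values of $p$ shows that $g_b$ has uncountably many almost-everywhere periods.

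These periods form a closed subgroup of $\mathbb R$, because translation is continuous in $L^1_{\rm loc}$. An uncountable closed subgroup is all of $\mathbb R$. Hence $g_b$ is almost everywhere constant, and so is $E[\varphi(R)\mid P,N]$. $\square$

**Lemma 2.** *If $g$ is locally integrable and $\int q\,\Delta_hg=0$ for all hats $q$ and all rational $h>0$, then $g$ is almost everywhere affine.*

*Proof.* By continuity the identity extends to hats with real centres. Shrinking their width gives $\Delta_hg=0$ almost everywhere. Every mollification of $g$ then has vanishing second differences, so it is affine. So is their limit $g$. $\square$

**Lemma 3.** *Let $r\ge1$, and let $\zeta$ be Lipschitz with support in $[-r,r]$. Let $H(x,p,z)$ be measurable. For $|x|\le r$, let it be bounded by $\Gamma$ and $\Gamma$-Lipschitz in $x$. Put*

$$u(p,a)=\iint\zeta(x)\,q_0(y)\,\big[H(x,p,x-ap)-H(x,p,y-ap)\big]\,dx\,dy .$$

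*For every design and every bounded interval $I$,*

$$\int_I\Big(\frac1{V_k}\int_{S_k}u(p,a)\,\nu(p)\,dp\Big)^2da\le c\,2^{-k},$$

*where $c$ depends only on $\zeta,r,\Gamma$ and $|I|$.*

*Proof.* We first show that, for some $c_1=c_1(\zeta,r,\Gamma)$ and all $|p|\ge1$,

$$|u(p,a)|\le c_1,\qquad|u(p,a)-u(p,b)|\le c_1|p|\,|a-b|,\qquad\Big|\int_a^bu(p,t)\,dt\Big|\le\frac{c_1}{|p|}.$$

The first bound is immediate. For the second, change variables to write

$$u(p,a)=\int\zeta(z+ap)H(z+ap,p,z)\,dz-\iint\zeta(x)\,q_0(z+ap)H(x,p,z)\,dz\,dx .$$

The functions $x\mapsto\zeta(x)H(x,p,z)$ and $q_0$ are uniformly Lipschitz and supported in $[-r,r]$. Replacing $a$ by $b$ thus changes each integrand by $O(|p||a-b|)$, on a set of $z$ of measure at most $4r$.

For the third, fix $x,y\in[-r,r]$. The integral of $H(x,p,x-tp)-H(x,p,y-tp)$ over $t\in[a,b]$ equals $1/|p|$ times the difference of the integrals of $H(x,p,\cdot)$ over two intervals. These intervals are translates of each other by $x-y$. So the integral is at most $4r\Gamma/|p|$ in absolute value.

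Now let $1\le|p|\le|p'|$. Integrate by parts, using the primitive of $u(p',\cdot)$ that vanishes at the left end of $I$. The three bounds give

$$\Big|\int_Iu(p,a)\,u(p',a)\,da\Big|\le c_1^2(1+|I|)\frac{|p|}{|p'|}.$$

If the two points lie in $B_j$ and $B_l$, the ratio is at most $2^{1-|j-l|}$. Summing over the blocks of $S_k$ and using $2\lambda_j\lambda_l\le\lambda_j^2+\lambda_l^2$, we get

$$\int_I\Big(\int_{S_k}u\,\nu\,dp\Big)^2da\le c_1^2(1+|I|)\sum_{j,l}\lambda_j\lambda_l\,2^{1-|j-l|}\le6c_1^2(1+|I|)V_k .$$

Divide by $V_k^2$ and use $V_k\ge2^k$. $\square$

### A.2 Proof of Theorem 2

(a) Condition on the array $(P_s,N_s,R_s)_{s\le m}$, which is independent of $a$. Let $\sigma(b)$ be the value of $T$ on the data that gain $b$ would produce. Then $T(D^t)=\sigma(a+t)$.

Let $G$ be the conditional distribution function of $\sigma(a)$. The support of the gain lies within distance $\ell$ of $a$, and its density is at most $\kappa$. Hence $\mathsf p_T\ge G(\sigma(a))$, and so $\Pr(\mathsf p_T\le\alpha)\le\alpha$ for every $T$. The reciprocals of the multipliers in Algorithm 1 sum to at most $1$. A union bound finishes the proof.

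(b) Let $Q$ be the law of a trial, and $Q^t$ the law of $(P,M+tP,R)$. Every $Q^t$ satisfies the same density assumptions as $Q$.

We use Stone's theorem [23]. For i.i.d. data with an integrable response, if the number of neighbours tends to infinity and is $o(m)$, the nearest-neighbour estimate satisfies $E\int|\hat F-F|\,d\mu\to0$, where $\mu$ is the law of the regressors.

It follows that $T_0(D^t)\to d(Q^t)$ in probability for each $t$. Under Assumptions 3–4, the law of $(P,M+tP)$ is equivalent to Lebesgue measure. Since the integrand of $A_k$ is clipped, we also get $\hat A_k(D^t)\to A_k(Q^t)$ in probability when $\varphi(R)$ is integrable. In particular $A_k(Q)=\lim_mE\hat A_k$, which shows that (3) is a Borel property of $Q$.

Suppose that (1) and (2) hold. Then $d(Q)=0$. Lemma 1, with $M$ in place of $N$, gives $d(Q^t)>0$ for all $t\ne0$. Dominated convergence yields

$$E\,\mathsf p_{T_0}=\kappa\int_{-\ell}^{\ell}\Pr\big(T_0(D^t)\le T_0(D)\big)\,dt\to0 .$$

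Suppose instead that (3) holds. Then some probe $\pi$ and some $\delta>0$ satisfy $|A_k(Q)|>\delta$ for infinitely many $k$. The regression under $Q^t$ is $F(p,x-tp)$. So the derivation of (5), with $F$ in place of $w$, gives $\int_{-\ell}^{\ell}A_k(Q^t)^2dt\le c\,2^{-k}$. For each such $k$, dominated convergence and Markov's inequality give

$$\limsup_mE\,\mathsf p_{T_{\pi,k}}\le\kappa\operatorname{Leb}\{|t|\le\ell:|A_k(Q^t)|\ge\delta\}\le\kappa c\,\delta^{-2}2^{-k}.$$

Multiplying by $2^{\pi+1}k(k+1)$ and letting $k$ grow shows that $E\,\mathsf p^i\to0$. $\square$

### A.3 Proof of Theorem 3

(a) Let $\lambda_j=\varepsilon_j/\|e\|_\infty$. On $B_j$, choose $\nu$ with mass $\lambda_j$, with the sign of $e$, and supported where $|e|\ge\varepsilon_j/2$. This is a design, and $\int_{S_k}e\nu\ge\|e\|_\infty V_k/2$.

The model is regular for the identity, with $\tau=e(p)(g(x)-g(0))$. By Lemma 2, choose $q$ and $h$ with $\int q\,\Delta_hg\ne0$. Then

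$$|C_k|\ge\tfrac12\|e\|_\infty\Big|\int q\,\Delta_hg\Big|\quad\text{for all }k.$$

Add these probes, for all $K$, to the standard ones, and apply Theorem 1(d).

(b) Put $G_a(p,z)=e(p)g(z+ap)$. We construct a random bounded baseline whose distribution barely changes when $G_a$ is added to it.

For this proof, enlarge $B_0$ to $\{|p|<2\}$ and set $\varepsilon_0=\|e\|_\infty$. Change $e$ on a null set so that $|e|\le\varepsilon_j$ on $B_j$. Blocks with $\varepsilon_j=0$ are omitted. Let $\operatorname{supp}g\subseteq[-r,r]$.

*Expansion in the gain.* For $p\in B_j$, interpolate $a\mapsto G_a(p,z)$ linearly on the grids of mesh $2^{-j-l}$ in $[0,1]$, for $l=0,1,\dots$. Telescoping gives

$$G_a(p,z)=\sum_{l\ge0}\sum_\mu\Lambda_{jl\mu}(a)\,Y_{jl\mu}(p,z),\qquad\Lambda_{jl\mu}(a)=(1-|2^{j+l}a-\mu|)_+ .$$

For $l=0$, the index $\mu$ runs over $0,\dots,2^j$, and $Y_{j0\mu}=G_{\mu2^{-j}}$. For $l\ge1$, it runs over the odd integers in $(0,2^{j+l})$, and $Y_{jl\mu}$ is the value at $\mu2^{-j-l}$ minus the mean of the values at the two neighbouring grid points. We set $Y_{jl\mu}=0$ for $p\notin B_j$. At every level, $\sum_\mu\Lambda_{jl\mu}(a)^2\le1$.

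Since $|p|<2^{j+1}$, Taylor's theorem gives $|Y_{jl\mu}|\le c\,\varepsilon_j4^{-l}$, where $c$ depends only on $g$. For $j\ge1$ and fixed $(p,z)$, the function $a\mapsto G_a(p,z)$ is supported in an interval of length at most $2r2^{-j}$. So at most $2r2^l+3$ coefficients of level $l$ are nonzero. For $j=0$ there are at most $2^l+1$ coefficients in all. Hence

$$\sum_\mu|Y_{jl\mu}(p,z)|\le c'\varepsilon_j2^{-l}.$$

*The baseline.* For a constant $\Theta\ge\|e\|_\infty$ and an array $\xi$ with entries in $[-2,2]$, define

$$w_\xi=\Theta\sum_{j,l,\mu}\frac{l+1}{\varepsilon_j}\,\xi_{jl\mu}Y_{jl\mu}.$$

The series converges absolutely, and $|w_\xi|\le8c'\Theta$. Moreover $w_\xi+G_a=w_{\xi+s(a)}$, where

$$s_{jl\mu}(a)=\frac{\varepsilon_j\Lambda_{jl\mu}(a)}{\Theta(l+1)}\in[0,1],\qquad\|s(a)\|_2^2\le\frac2{\Theta^2}\sum_j\varepsilon_j^2 .$$

Draw the entries of $\xi$ independently from the density $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$. For a shift by $s$,

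$$\int\big(\sqrt{f(t)}-\sqrt{f(t-s)}\big)^2dt\le s^2\int\big((\sqrt f)'\big)^2=\frac{\pi^2s^2}4 .$$

The squared Hellinger distance is subadditive over countable products, and the Hellinger distance dominates total variation. So the laws of $\xi$ and $\xi+s(a)$ are within total variation $\frac\pi2\|s(a)\|_2$. For large $\Theta$, this is at most $\delta$ for all $a\in[0,1]$.

*Conclusion.* Let $Q(\xi,a)$ be the observed law in the non-causal model $R=w_\xi(P,N)+E^0$, with independent standard Gaussian $E^0$. It is weakly continuous in $(\xi,a)$ by dominated convergence. By soundness and Fubini's theorem, for almost every $a$ we have $\chi(Q(\xi,a))=0$ almost surely in $\xi$. For these $a\in[0,1]$,

$$\Pr_\xi\big(\chi(Q(\xi+s(a),a))=1\big)\le\delta .$$

Since $G_a(P,N)=e(P)g(M)$, the law $Q(\xi+s(a),a)$ is exactly that of model (6) with $W=w_\xi(P,N)+E^0$. Integrating over $a$ and applying Fubini's theorem again gives a $\xi$ with the claimed property.

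(c) At gain $a$, the model with coefficients $(\beta,\gamma_1,\gamma_2)$ has the same observed law as the non-causal model with coefficients $(0,\gamma_1+\beta a,\gamma_2+\beta)$. By soundness and Fubini's theorem, $\chi$ vanishes on the non-causal models for almost every triple of gain and confounding coefficients. The map $(a,\gamma_1,\gamma_2)\mapsto(a,\gamma_1+\beta a,\gamma_2+\beta)$ preserves Lebesgue measure, which proves the claim. $\square$
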